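# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF THE TWO SAMPLE PIVOT

Claude

*Autonomous unpublished manuscript*

Majumdar and Majumdar proved that if the standardized means of two random samples jointly converge to a spherically symmetric law, then this law is bivariate standard Normal and the studentized difference of the means is asymptotically standard Normal. The samples may depend on each other, and their sizes may grow at unrelated rates. We prove this theorem by rounding the weights of the two means to a finite set. One inequality then controls both the rounding and the studentization, and no subnets, subsequences, or iterated limits are needed. A separate example shows that the converse is false.

**1. Introduction.** This note simplifies the justification of the usual large sample procedure for comparing two means. On one probability space, suppose that, for $i=1,2$,

$$X_{i,1},X_{i,2},\ldots\ \text{ are iid with mean }\mu_i\text{ and variance }\sigma_i^2\in(0,\infty). \tag{1}$$

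The two sequences need not be independent of each other. For $n=(n_1,n_2)$ with $n_i\ge2$, let $\bar X_i$ and $S_i^2$ be the sample mean and the unbiased sample variance of the first $n_i$ terms of the $i$th sequence. The two sample pivot is

$$W_n=\frac{(\bar X_1-\mu_1)-(\bar X_2-\mu_2)}{\hat\tau_n},\qquad \hat\tau_n=\sqrt{\frac{S_1^2}{n_1}+\frac{S_2^2}{n_2}}. \tag{2}$$

Its value when $\hat\tau_n=0$ is immaterial. The customary intervals and tests for $\mu_1-\mu_2$ rely on

$$W_n\Rightarrow\Phi, \tag{3}$$

where $\Phi$ is the standard Normal law and $\Rightarrow$ denotes convergence in distribution. All limits in $n$ are double limits, taken as $\min(n_1,n_2)\to\infty$.

For independent samples with $n_1/n_2$ tending to a finite positive limit, (3) is classical. Majumdar and Majumdar (2017a, Proposition 3 and Remark 1) obtained it whenever

$$Y_n=\left(\frac{\sqrt{n_1}(\bar X_1-\mu_1)}{\sigma_1},\ \frac{\sqrt{n_2}(\bar X_2-\mu_2)}{\sigma_2}\right)$$

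has a spherically symmetric limit law. The difficulty is that $W_n$ combines the coordinates of $Y_n$ with weights that are random and do not converge. Their proof extracts subnets along which $n_1/n_2$ converges in $[0,\infty]$ and applies Slutsky's theorem for nets. It then identifies the limit through a separate result on iterated limits. Majumdar and Majumdar (2017b, proof of Theorem 1) treat the pivot with known variances using subnets, tightness, equicontinuity of characteristic functions, and Lévy's continuity theorem for nets.

These arguments can be shortened in routine ways. One can replace subnets by subsequences, or invoke the uniformity of weak convergence over uniformly bounded equicontinuous classes [Ranga Rao (1962)]. Either way, one uses Slutsky's theorem for the randomness of the weights and a second tool for their failure to converge. Our observation is that the inequality by which Slutsky's theorem is proved does both jobs. The weights need not approach a single point; it is enough that they stay close to a finite set.

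The ingredients are not new. The inequality is the textbook one [van der Vaart (1998, proof of Theorem 2.7(iv))], and approximation by a finite set is the usual route from pointwise to uniform convergence. The identification of the limit of $Y_n$ follows Remark 1 of Majumdar and Majumdar (2017a), and both of their papers write the pivot as an inner product. What we add is the way these are combined.

Section 2 states the theorem as Proposition 1. It also gives, as Proposition 2, a counterexample to the converse, which plays no part in the proof of the theorem. The proofs follow the statements. Appendix A.1 records the textbook facts used.

**2. Results and Proofs.** Assumption (1) is in force throughout. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^2$.

**Definition** A law on $\mathbb R^2$ is *rotation invariant* if every rotation about the origin preserves it. In particular, every spherically symmetric law is rotation invariant.

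**Proposition 1** If

$$Y_n\Rightarrow Q\ \text{ for some rotation invariant law }Q, \tag{4}$$

then $Q=\Phi\times\Phi$ and (3) holds.

**Remark 1** For independent samples the distribution function of $Y_n$ factors, so the Central Limit Theorem gives (4). But (4) can hold even when one sequence determines the other. Take the $X_{1,j}$ standard Normal and $X_{2,j}=(-1)^jX_{1,j}$. Then $Y_n$ is bivariate Normal with standard marginals, and its correlation is at most $(n_1n_2)^{-1/2}$ in absolute value. //

**Corollary 1** Under (4), the pivot $U_n=\{(\bar X_1-\mu_1)+(\bar X_2-\mu_2)\}/\hat\tau_n$ for the sum of the means satisfies $U_n\Rightarrow\Phi$.

**Proposition 2** There are sequences satisfying (1) for which $W_n\Rightarrow\Phi$ and $U_n\Rightarrow\Phi$, but $Y_n$ does not converge in distribution.

**Remark 2** Proposition 2 settles the questions in Remarks 3 and 5 of Majumdar and Majumdar (2017a) in the negative, as those authors expected. Neither (3) alone, nor (3) together with $U_n\Rightarrow\Phi$, implies $Y_n\Rightarrow\Phi\times\Phi$. //

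We turn to the proofs.

<u>Proof of Proposition 1</u> Let $Z$ have law $Q$. By (4), $\langle v,Y_n\rangle\Rightarrow\langle v,Z\rangle$ for each unit vector $v$. The law of $\langle v,Z\rangle$ does not depend on $v$, by rotation invariance, and it is $\Phi$ for $v=(1,0)$, by the Central Limit Theorem. Since projections determine a law, $Q=\Phi\times\Phi$. We have also shown that

$$\langle v,Y_n\rangle\Rightarrow\Phi\quad\text{for each unit vector }v. \tag{5}$$

With $\tau_n=\sqrt{\sigma_1^2/n_1+\sigma_2^2/n_2}$, formula (2) reads

$$W_n=\Big\langle \frac{\tau_n}{\hat\tau_n}\,u_n,\ Y_n\Big\rangle,\quad\text{where }\ u_n=\frac1{\tau_n}\Big(\frac{\sigma_1}{\sqrt{n_1}},-\frac{\sigma_2}{\sqrt{n_2}}\Big)\ \text{ is a nonrandom unit vector.} \tag{6}$$

Fix $\epsilon\in(0,1)$. Mark $\lceil\pi/\epsilon\rceil$ equally spaced points on the unit circle, and let $v_n$ be a marked point nearest to $u_n$, so that $\|u_n-v_n\|\le\epsilon$. The $v_n$ are nonrandom and take only finitely many values, so (5) gives

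$$\langle v_n,Y_n\rangle\Rightarrow\Phi. \tag{7}$$

Let $A_n$ be the event that $(1-\epsilon)S_i\le\sigma_i\le(1+\epsilon)S_i$ for $i=1,2$. By the law of large numbers, $P(A_n)\to1$. Squaring these inequalities, dividing by $n_i$, and adding shows that, on $A_n$,

$$\hat\tau_n>0\quad\text{and}\quad|\tau_n/\hat\tau_n-1|\le\epsilon. \tag{8}$$

On $A_n$, the weight vector in (6) is therefore within $2\epsilon$ of $v_n$. Since $E\|Y_n\|^2=2$, every 1-Lipschitz $f:\mathbb R\to[-1,1]$ satisfies

$$\big|Ef(W_n)-Ef(\langle v_n,Y_n\rangle)\big|\le2\epsilon\,E\|Y_n\|+2P(A_n^c)\le3\epsilon+2P(A_n^c).$$

By (7), $\limsup_n|Ef(W_n)-\int f\,d\Phi|\le3\epsilon$. As $\epsilon$ and $f$ are arbitrary, (3) follows [Lemma A.1]. □

<u>Proof of Corollary 1</u> The preceding proof uses only that $u_n$ is a nonrandom unit vector. Changing the sign of its second coordinate turns (6) into a formula for $U_n$. □

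<u>Proof of Proposition 2</u> Cut the positive integers into consecutive blocks $B_1,B_2,\ldots$ of lengths $b_k=k!$. Let all the variables $\xi_k$ and $\eta_{i,j}$ be independent and standard Normal, and let $\bar\eta_{i,k}$ be the average of $\eta_{i,j}$ over $j\in B_k$. For $j\in B_k$, put

$$X_{1,j}=\eta_{1,j}-\bar\eta_{1,k}+\frac{\xi_{k+1}}{\sqrt{b_k}},\qquad X_{2,j}=\eta_{2,j}-\bar\eta_{2,k}+\frac{\xi_k}{\sqrt{b_k}}.$$

These variables are centered and jointly Normal. Within either sequence, different blocks are independent, and the terms indexed by $j,l\in B_k$ have covariance $\delta_{jl}-1/b_k+1/b_k=\delta_{jl}$. Thus (1) holds with $\mu_i=0$ and $\sigma_i=1$. Between the sequences,

$$\operatorname{Cov}(X_{1,j},X_{2,l})=\begin{cases}(b_kb_{k+1})^{-1/2}&\text{if }j\in B_k\text{ and }l\in B_{k+1}\text{ for some }k,\\0&\text{otherwise.}\end{cases} \tag{9}$$

Let $C_n$ be the sum of (9) over $j\le n_1$ and $l\le n_2$. For $l\in B_{k+1}$, the sum of (9) over all $j$ is $(k+1)^{-1/2}$, which tends to $0$ as $l\to\infty$. The terms are nonnegative, so averaging over $l\le n_2$ gives $C_n/n_2\to0$.

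The centered Normal variables $(\bar X_1\pm\bar X_2)/\tau_n$ thus have variances $1\pm2C_n/(n_1+n_2)\to1$. Also $\tau_n/\hat\tau_n\to1$ in probability by (8), whose derivation used only (1). Slutsky's theorem yields $W_n\Rightarrow\Phi$ and $U_n\Rightarrow\Phi$.

Finally, $Y_n$ is bivariate Normal with standard marginals and correlation $\rho_n=C_n/\sqrt{n_1n_2}$. Along $n_1=n_2$ we have $\rho_n\to0$. Now put $N_k=b_1+\cdots+b_k$, so that $b_k/N_k\to1$. Along $n=(N_k,N_{k+1})$, (9) gives $C_n\ge\sqrt{b_kb_{k+1}}$, whence $\rho_n\to1$. So $Y_n$ has different limit laws along these two sequences of indices. □

**A.1. Textbook facts.** For random vectors $T_n$, the statement $T_n\Rightarrow L$ means that $Ef(T_n)\to\int f\,dL$ for every bounded continuous $f$. It is immediate from this definition that continuous maps preserve such convergence. A double sequence of numbers tends to $c$ exactly when it does so along every sequence of indices with $\min(n_1,n_2)\to\infty$. The convergence statements below, usually given for sequences, therefore hold for double limits as well. All these facts can be found in van der Vaart (1998, Chapter 2).

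**Lemma A.1 (Portmanteau)** The following are equivalent:

- $T_n\Rightarrow L$.
- $Ef(T_n)\to\int f\,dL$ for every 1-Lipschitz $f$ with values in $[-1,1]$.
- The distribution function of $T_n$ converges to that of $L$ at every continuity point of the latter.

**Lemma A.2 (Central Limit Theorem and law of large numbers)** Under (1), as $n_i\to\infty$, $\sqrt{n_i}(\bar X_i-\mu_i)/\sigma_i\Rightarrow\Phi$, and

$$S_i^2=\frac{n_i}{n_i-1}\Big(\frac1{n_i}\sum_{j\le n_i}X_{i,j}^2-\bar X_i^2\Big)\to\sigma_i^2\quad\text{in probability.}$$

**Lemma A.3 (Cramér–Wold uniqueness)** The law of a random vector $Z$ is determined by the laws of $\langle v,Z\rangle$ for unit vectors $v$.

**Lemma A.4 (Slutsky)** If real random variables satisfy $T_n\Rightarrow L$ and $R_n\to1$ in probability, then $R_nT_n\Rightarrow L$.

The deduction of (3) from (4) uses only Lemmas A.1 and A.2. Lemma A.3 serves to identify $Q$, and Lemma A.4 is used only for Proposition 2.

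**REFERENCES**

Majumdar, R. and Majumdar, S. (2017a). On asymptotic standard Normality of the two sample pivot. arXiv:1710.08051.

Majumdar, R. and Majumdar, S. (2017b). Necessary and sufficient condition for asymptotic Normality of standardized sample means. arXiv:1710.07275.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* **33** 659–680.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
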